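# Self-Imputation: A Skip Layer with Exact Low-Rank Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many imputation methods train a model on a filled-in data matrix and then overwrite the missing entries with its output. A bottleneck, a penalty or a mask normally keeps the model from copying its input. The completion loop of LassoNet has no such safeguard: its skip layer can represent the identity, and then every completion is a fixed point with zero loss. Here we ask why such a loop should impute anything. We prove that the skip layer alone, started at zero and trained on its own imputations with a small enough step, recovers an incoherent low-rank matrix exactly. For an $n\times d$ matrix with $n\ge d$, fixed rank and bounded condition number, $n^{1+o(1)}$ random entries suffice. The method uses no rank, penalty, factorization or stopping rule. Its weights converge to a matrix close to the projection onto the row space, and never approach the identity.

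## 1. Introduction

### 1.1 Background

LassoNet (Lemhadri et al., 2021) adds a linear skip layer to a feed-forward network. In its extension to matrix completion, the network is trained to reconstruct the current completed matrix, its output replaces the missing entries, and the two steps are repeated. The sparsity penalty enters only after this loop has converged. The authors present the method as an alternative to those that assume low rank.

As a motivating example, take a table of measurements and fill its gaps with arbitrary numbers. Set the skip layer to the identity and the hidden network to zero. The table is reconstructed perfectly, the gradient vanishes, and the arbitrary numbers stay forever. With more samples than features, the initial table typically has full column rank, so the identity is its only perfect linear reconstruction. The layer that enables feature selection thus seems to disable imputation. This raises a question: *can a skip layer trained on its own guesses learn the missing entries before it learns to copy them?*

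Section 2 sets up the problem, and Section 3 states the results. Section 4 describes the training dynamics, and Section 5 discusses limitations. The proofs are in Appendix A.

### 1.2 Related Works

The closest work falls into three groups.

- **Explicit low-rank methods** minimize the nuclear norm (Candès and Tao, 2010), penalize it as in Soft-Impute (Mazumder et al., 2010), or fix the rank. For $n\times n$ matrices, order $n\log n$ entries are necessary, and recent rank-constrained methods come within logarithmic factors of the optimal dependence on both dimension and rank (Cai et al., 2026). Radhakrishnan et al. (2024) relate a feature-learning iteration to reweighted least squares. They conjecture recovery for its unsmoothed version, which is a different algorithm from ours.

- **Implicit regularization** has been studied mainly for factorized models, following Gunasekar et al. (2017). Ma et al. (2020) prove exact completion without a penalty, given the rank and a spectral initialization. Ma and Fattahi (2024) remove both requirements for positive semidefinite matrices. When the rank is unknown, their error bound holds at a finite time and is proportional to the initialization scale, and their sample size grows with the desired accuracy.

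- **Iterative imputation** usually rules out copying by design. Chained equations omit each column from its own regression (van Buuren and Groothuis-Oudshoorn, 2011). Steck (2020) studies how linear autoencoders overfit towards the identity and changes the objective to prevent it.

### 1.3 Main Result

We answer the question positively, with the hidden layers switched off. From one fixed sample and one fixed initialization, the imputations converge to the true matrix without knowledge of its rank.

To our knowledge, this is the first recovery guarantee for iterative imputation with an unpenalized model that is free to learn the identity. In contrast to the unknown-rank guarantee of Ma and Fattahi, there is no residual error and no stopping time. In return, our sample size has a subpolynomial factor where theirs has a polylogarithmic one, and we do not quantify the step size.

## 2. Problem Formulation

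Let $Z=U\Sigma V^T\in\mathbb R^{n\times d}$ have rank $r$, with $n\ge d$ and singular values satisfying $\sigma_1/\sigma_r\le\kappa$. We assume the usual incoherence condition on the rows of $U$ and $V$:
$$\|U_i\|^2\le \mu r/n,\qquad \|V_j\|^2\le\mu r/d .$$
Each entry belongs to the observed set $\Omega$ independently with probability $p$. The goal is to recover $Z$.

The model is the skip layer $X\mapsto X\theta$, where $\theta\in\mathbb R^{d\times d}$ is unconstrained. This is LassoNet with its hierarchy multiplier set to zero and no intercept.

## 3. Our result: exact recovery

### 3.1 Background and notation

- $\mathcal P_\Omega$ and $\mathcal P_{\Omega^c}$ keep the observed and the missing entries, respectively.
- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.
- $\bar p=1-p$ and $R=I-\theta$.
- $\varepsilon=\sqrt{\log n/(pd)}$ measures the sampling noise.

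### 3.2 Formulation

Algorithm 5 of Lemhadri et al. leaves the details of each training round open. We use $B$ gradient steps, warm-started from the previous round.

> **Algorithm 1: Self-imputation**
>
> 1. **Input:** any $X_0$ that agrees with $Z$ on $\Omega$, a step size $\eta$, and an integer $B\ge1$. Set $\theta_0=0$.
> 2. For $k=0,1,2,\dots$:
>    - Starting at $\theta_k$, apply $\theta\leftarrow\theta+\eta X_k^T(X_k-X_k\theta)$ a total of $B$ times. Call the result $\theta_{k+1}$.
>    - Set $X_{k+1}=\mathcal P_\Omega(Z)+\mathcal P_{\Omega^c}(X_k\theta_{k+1})$.

**Theorem 1.** *For every $r,\mu,\kappa$ there is an $n_0$ with the following property. Suppose that $n\ge n_0$ and*
$$pd\ \ge\ \exp\big((\log n)^{2/3}\big).$$
*Then, with probability at least $1-n^{-10}$, for every $X_0$ and $B$ there is an $\eta_0>0$ such that, for all $0<\eta\le\eta_0$,*
$$X_k\to Z\ \text{ geometrically},\qquad \theta_k\to\theta_\infty,\qquad \|\theta_\infty-VV^T\|\le\sqrt\varepsilon .$$
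*The same holds if the training loss $\frac12\|X_k-X_k\theta\|_F^2$ is restricted to the observed entries.*

The theorem needs $n^{o(1)}$ observations per row, so the exponent in the total of $n^{1+o(1)}$ is optimal. Repeated singular values are allowed.

### 3.3 Hyper-parameter tuning

Some limit on the training done per round is necessary. With too much of it, the layer memorizes the initial guess.

**Proposition 2.** *Let $X_0$ have smallest singular value $\sigma>0$. Suppose that $\eta\le1/(4\|X_0\|^2)$ and $a:=e^{-\eta B\sigma^2/4}\le\sigma/(8\|X_0\|_F)$. Then Algorithm 1 has $\theta_k\to I$, and $\|X_k-X_0\|_F\le4a\|X_0\|_F$ for all $k$.*

In both results the total amount of training is infinite. What separates them is how often the imputations are refreshed.

## 4. Optimization

This section outlines the argument, with $\|Z\|=1$.

### 4.1 Warm starts: from two loops to one flow

When $\eta$ is small, the imputations settle before the weights move. Let $X(\theta)$ be the fixed point of the refill map $X\mapsto\mathcal P_\Omega(Z)+\mathcal P_{\Omega^c}(X\theta)$. The limiting dynamics are
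$$\dot\theta=\Phi(\theta):=X(\theta)^TX(\theta)R,\qquad\theta(0)=0. \tag{1}$$
The residual $X(\theta)R$ vanishes off $\Omega$, so both losses give this flow. We will show that
$$X(\theta)=(Z+N)S,\qquad S=p(I-\bar p\theta)^{-1},$$
where $N$ depends on $\theta$ and has norm $O(\varepsilon)$.

### 4.2 Learning one direction at a time

If $N$ were zero, $R$ would stay diagonal in the singular basis, with entries obeying
$$\dot\rho_i=-\sigma_i^2\,\frac{p^2\rho_i}{(p+\bar p\rho_i)^2}. \tag{2}$$
For small $p$, direction $i$ is learned near time $1/(2p^2\sigma_i^2)$. Such sequential learning is familiar from deep linear networks (Saxe et al., 2014). Here it arises in a single layer, through feedback. After the last direction is learned, the imputation error decays exponentially. The other directions then lose the gradient that would carry them to the identity.

Two difficulties arise when $N\ne0$. First, $\theta$ is not symmetric, and an eigenvalue error of order $p$ can make $S$ blow up, while $\varepsilon$ may be far larger than $p$. We control the polar factor of $R$ by bounding the length of its path. Second, the weights depend on $\Omega$. We keep them spread over the coordinates in an $\ell_q$ norm with $q=\sqrt{\log n}$, in which the centered sampling pattern still contracts.

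## 5. Discussion

The completion loop contains no low-rank constraint, but training its skip layer supplies a low-rank bias strong enough for exact recovery.

Our analysis covers noiseless data and plain gradient descent. It does not cover active hidden layers or the later feature selection path. The threshold $\eta_0$ depends on the instance, so we obtain no bound on the number of iterations. It remains open whether polylogarithmically many entries per row suffice.

## Appendix A. Proofs

### A.1 Conventions and the sampling pattern

Rescaling $\eta$, we assume $\|Z\|=1$. The symbols $\lesssim$, $O(\cdot)$, $c$ and $C$ involve constants independent of $n$.

Put $\Gamma_{ij}=\mathbf 1\{(i,j)\in\Omega\}/p-1$. Let $\Gamma_i$ and $\Gamma^j$ be the diagonal matrices formed from row $i$ and column $j$ of $\Gamma$.

We use the matrix Bernstein inequality (Tropp, 2012). Suppose independent centered matrices $Y_k$ have dimensions at most $n$ and norms at most $L$, and that $\sum\mathbb EY_kY_k^T$ and $\sum\mathbb EY_k^TY_k$ have norms at most $v$. Then $\|\sum Y_k\|\lesssim\sqrt{v\log n}+L\log n$ with probability at least $1-n^{-20}$. A union bound gives the following with probability at least $1-n^{-10}$:

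- **(P1)** $\|\Gamma\|\lesssim\varepsilon\sqrt{nd}$.
- **(P2)** Every row has $\sum_j|\Gamma_{ij}|\le3d$ and $\sum_j\Gamma_{ij}^2\le3d/p$. The same holds for columns, with $n$ in place of $d$.
- **(P3)** $\|V^T\Gamma_iV\|+\|U^T\Gamma^jU\|\lesssim\varepsilon$ for all $i,j$.

The rest is deterministic. The use of a spectral gap such as (P1) follows Bhojanapalli and Jain (2014).

If no $n_0$ existed, there would be a sequence of counterexamples satisfying (P1)–(P3), with $n\to\infty$ and $p$ convergent. It therefore suffices to prove the conclusion for large $n$ along any such sequence. Set $q=\sqrt{\log n}$ and $\alpha=\varepsilon^{1/q}$. The sampling assumption gives, for all fixed $a,C>0$,
$$\alpha(\log n)^C\to0,\qquad \varepsilon^a\alpha^{-C}e^{C\sqrt{\log n}}\to0. \tag{3}$$

For a matrix $F$ with $m\le n$ rows, define
$$|F|_q=\sqrt m\,\Big(\frac1m\sum_i\|F_i\|^q\Big)^{1/q},\qquad |F|_\infty=\sqrt m\,\max_i\|F_i\|.$$
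Then $\|F\|_F\le|F|_q\le|F|_\infty\le e^{\sqrt{\log n}}|F|_q$. Write $O_q(x)$ for a matrix with $|\cdot|_q\lesssim x$. Let $\|Y\|_{(q)}$ be the larger of the operator norms of $Y$ and $Y^T$ with respect to $|\cdot|_q$. Riesz–Thorin interpolation between (P1) and (P2) gives
$$\|\Gamma\|_{(q)}\lesssim\alpha^2\sqrt{nd}. \tag{4}$$
We also use the Hadamard product bound (Horn and Johnson, 1991, §5.5)
$$\|\Gamma\circ(AF^T)\|\le\|\Gamma\|\max_i\|A_i\|\max_j\|F_j\|. \tag{5}$$

A matrix with $O(1)$ columns is **$V$-flat** if it equals $VF_0+O_q(\varepsilon/\alpha)$ with $\|F_0\|\lesssim1$. Define **$U$-flat** in the same way. By (3), flat matrices have $|\cdot|_\infty\lesssim1$.

Let $\Pi=I-VV^T$, and write
$$\theta_{11}=V^T\theta V,\quad\theta_{12}=V^T\theta\Pi,\quad\theta_{21}=\Pi\theta V,\quad\theta_{22}=\Pi\theta\Pi.$$
Call $\theta$ **admissible** if

- **(A1)** $\|\theta\|\le3$, and $p\|(I-z\theta)^{-1}\|\le2$ for all complex $|z|\le\bar p$;
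- **(A2)** $|\theta_{12}^T|_q\le\varepsilon/\alpha$ and $|\theta_{21}|_q\le\varepsilon/\alpha$;
- **(A3)** $\|\theta_{22}\|\le\varepsilon\alpha$ and $\|\theta_{22}\|_{(q)}\le\alpha$.

### A.2 Imputation at fixed weights

Let $\theta$ be admissible. Put $S=p(I-\bar p\theta)^{-1}$, $S_{11}=V^TSV$ and $T=S\theta$. Then $S=pI+\bar pT$ and $SR=p(I-T)$. Define
$$Q=\Pi(I-\bar p\theta_{22})^{-1},\qquad \beta=\bar p\,\theta_{12}Q,\qquad\tilde V=V+\bar p\,Q\theta_{21},\qquad H=Q\theta_{22}.$$
Block inversion gives
$$S=\tilde VS_{11}(V^T+\beta)+pQ,\qquad T=F_1F_2^T+pH,\qquad V^TT\Pi=S_{11}\theta_{12}Q, \tag{6}$$
where $F_1=[\tilde VS_{11},\ pQ\theta_{21}]$ and $F_2=[\theta^T(V+\beta^T),\ V]$ are $V$-flat. We have $H=\Pi H\Pi$ and $\|H\|\lesssim\varepsilon\alpha$. The matrices $T$, $Q$ and their transposes have $\|\cdot\|_{(q)}\lesssim1$ and preserve $V$-flatness.

**Lemma 3.** *The linear part of the refill map has spectral radius less than one. Its fixed point is $X(\theta)=\hat ZS$, where $\hat Z=Z+N$ and*
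$$\|N\|\lesssim\varepsilon,\qquad\|N\|_{(q)}\lesssim\alpha^2,\qquad\max_i\|N_i\|\lesssim(pn)^{-1/2}.$$
*If $F$ is $V$-flat, then $\hat ZF$ is $U$-flat. If $A$ is $U$-flat, then $N^TA=O_q(\varepsilon)$.*

**Proof.** *Rows.* For $V$-flat $F,F'$, properties (P2) and (P3) give
$$\|\Gamma_iF\|\lesssim p^{-1/2},\qquad\|F'^T\Gamma_iF\|\lesssim\varepsilon_i:=\varepsilon+\frac1d\sum_j|\Gamma_{ij}|\varphi_j. \tag{7}$$
Here $\varphi_j/\sqrt d$ is the sum of the $j$th row norms of the error parts of the flat matrices involved. By (P2) and Jensen's inequality, the $q$th power mean of the $\varepsilon_i$ is $O(\varepsilon/\alpha)$. In particular, $\max_i\varepsilon_i=o(1)$.

Since $\|p\Gamma_i\|\le1$, we may set
$$\Gamma_i^\circ=\Gamma_i(I+pH\Gamma_i)^{-1}=\Gamma_i-p\Gamma_iH_i\Gamma_i,\qquad\|H_i\|\lesssim\varepsilon\alpha.$$
This matrix and its transpose satisfy (7). By (6) and the Woodbury identity, $I+T\Gamma_i$ is invertible, and
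$$\tilde\Gamma_i:=\Gamma_i(I+T\Gamma_i)^{-1}=\Gamma_i^\circ-\Gamma_i^\circ F_1(I+F_2^T\Gamma_i^\circ F_1)^{-1}F_2^T\Gamma_i^\circ. \tag{8}$$
Hence $\tilde\Gamma_i$ and its transpose satisfy (7) too, and $\|\tilde\Gamma_i\|\lesssim1/p$.

On row $i$, the linear part of the refill map is $\theta(\bar pI-p\Gamma_i)$, and
$$I-\theta(\bar pI-p\Gamma_i)=(I-\bar p\theta)(I+T\Gamma_i)$$
is invertible. For complex $|\zeta|\ge1$, the matrix $\theta/\zeta$ also satisfies (A1)–(A3), so the same argument applies to it. This proves the claim on the spectral radius.

Writing $X(\theta)=\hat ZS$, the fixed-point equation becomes $\hat Z_i(I+T\Gamma_i)=Z_i(I+\Gamma_i)$. Equivalently,
$$N_i=Z_i(I-T)\tilde\Gamma_i,\qquad\text{or}\qquad N=\Gamma\circ(Z-\hat ZT). \tag{9}$$
As $(I-T)^TV$ is $V$-flat, (7) gives $\|N_i\|\lesssim(pn)^{-1/2}$ and $\|N_iF\|\lesssim\varepsilon_i/\sqrt n$. Thus $\hat ZF$ is $U$-flat.

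*Norms.* By (6) and (9), $N=N'-N''$, where $N'=\Gamma\circ(A'F'^T)$ with $A'$ $U$-flat and $F'$ $V$-flat, and $N''=p\,\Gamma\circ(NH)$. By (5), $\|N'\|\lesssim\varepsilon$ and $\|N''\|\lesssim\varepsilon\alpha\sqrt{\log n}\lesssim\varepsilon$.

By (P2), the rows and columns of $N'$ have $\ell_1$ norms $O(\sqrt{d/n})$ and $O(\sqrt{n/d})$. For $N''$, Cauchy–Schwarz bounds them by constants times
$$\sqrt{pd}\,(pn)^{-1/2}\|H\|\lesssim\varepsilon\sqrt{d/n}\qquad\text{and}\qquad\sqrt{pn}\,\|N\|\|H\|\lesssim\varepsilon\sqrt{n/d}.$$
Interpolation now gives $\|N\|_{(q)}\lesssim\alpha^2$. The last bound also gives $|N''^TA|_\infty\lesssim\varepsilon$.

*Columns.* Each entry of $A'^T\Gamma^jA$ is the sum of a term controlled by (P3) and a term $(\Gamma^Tg)_j$ with $|g|_q\lesssim n^{-1/2}\varepsilon/\alpha$. By (4),
$$\Big(\frac1d\sum_j\|A'^T\Gamma^jA\|^q\Big)^{1/q}\lesssim\varepsilon+\alpha^2\cdot\frac\varepsilon\alpha\lesssim\varepsilon \tag{10}$$
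for any two $U$-flat matrices. Row $j$ of $N'^TA$ is $F'_jA'^T\Gamma^jA$, so $N'^TA=O_q(\varepsilon)$. ∎

Write $\tilde\Gamma[Y]$ for the matrix with rows $Y_i\tilde\Gamma_i$.

**Lemma 4.** *Let $Y=A\Xi+Y'$, where $A$ is $U$-flat, $\|\Xi\|\lesssim1$ and $\max_i\|Y_i'\|\lesssim\varepsilon\sqrt{p/n}$. For $V$-flat $F$ and $U$-flat $A'$,*
$$\|\tilde\Gamma[Y]F\|+\|A'^T\tilde\Gamma[Y]\|\lesssim\sqrt\varepsilon .$$

**Proof.** Let $F_*=[F,F_1,F_2]$. For a unit row vector $\xi$, put
$$a_i(\xi)=\|\xi\Gamma_iF_*\|+\varepsilon\sqrt p\,\|\xi\Gamma_i\|.$$
By (P2), the mean of $\|\xi\Gamma_i\|^2$ over $i$ is at most $3/p$. Since $\sum_i\|\xi\Gamma_iF_*\|^2=\|\Gamma\operatorname{diag}(\xi)F_*\|_F^2$, (P1) shows that the mean of $a_i(\xi)^2$ is $O(\varepsilon^2)$. For unit $\xi,\xi'$, formula (8) gives
$$\|\xi\tilde\Gamma_iF\|\lesssim a_i(\xi),\qquad\|\tilde\Gamma_i\xi'^T\|\lesssim\|\xi'\Gamma_i\|+p^{-1/2}a_i(\xi'),$$
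$$|\xi(\tilde\Gamma_i-\Gamma_i)\xi'^T|\lesssim p\varepsilon\|\xi\Gamma_i\|\|\xi'\Gamma_i\|+a_i(\xi)a_i(\xi').$$

Apply these with $\xi$ proportional to a row of $\Xi$. The first bound and (7) give $\|\tilde\Gamma[Y]F\|_F\lesssim\varepsilon$. The second shows that $Y'$ contributes $O(\varepsilon)$ to $A'^T\tilde\Gamma[Y]\xi'^T$. The third lets us replace $\tilde\Gamma_i$ by $\Gamma_i$ in the contribution of $A\Xi$, at cost $O(\varepsilon)$. What remains is $\sum_j(A'^T\Gamma^jA)\Xi_{\cdot j}\xi'_j$. By (10) and (3), this is $O(\sqrt\varepsilon)$. ∎

### A.3 Equations of motion

Let $t_*$ be the supremum of the times up to which the flow (1) is admissible. With $\Lambda=\hat Z^T\hat Z$, the flow reads
$$\dot\theta=S^T\Lambda SR=pS^T\Lambda(I-T).$$
Thus $\|\dot\theta\|\lesssim p$, and $\dot T=S\dot\theta S/p=O(1)$. By (1), $\|Rx\|$ is non-increasing for every fixed $x$. In particular, $\|R\|\le1$ and $\|\theta\|\le2$.

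**Lemma 5.** *Up to time $t_*$,*
$$\dot\theta_{12}=-pS_{11}^T(\Sigma^2S_{11}\theta_{12}+f),\qquad f^T=O_q(\varepsilon), \tag{11}$$
$$\Pi\dot\theta=\beta^TV^T\dot\theta+p^2J, \tag{12}$$
*where $\|J\Pi\|\lesssim\varepsilon^2/\alpha$, $\|J\|_{(q)}\lesssim\alpha^2$, and $JF=O_q(\varepsilon)$ for $V$-flat $F$. For such $F$ we also have*
$$\|F^T\dot\Lambda\|\lesssim\sqrt\varepsilon\,\big(\|\dot T\|+\|\dot\theta\|+p^2\big),\qquad\|\dot\Lambda\|\lesssim p^{-3/2}. \tag{13}$$

**Proof.** We have $SV=\tilde VS_{11}$, and Lemma 3 gives $\Lambda\tilde V=V\Sigma^2+O_q(\varepsilon)$. Equation (11) follows from (6) and $\|Q-\Pi\|_{(q)}\lesssim\alpha$.

Next, $S\Pi=SV\beta+pQ$ gives (12) with $J=Q^TN^T\hat Z(I-T)$. The bounds on $J$ follow from Lemma 3 and
$$\|\hat Z(I-T)\Pi\|=\|N(I-T)\Pi-U\Sigma S_{11}\theta_{12}Q\|\lesssim\varepsilon/\alpha. \tag{14}$$

Differentiating the fixed-point equation gives $\dot N=-\tilde\Gamma[\hat Z\dot T]$. The row bounds then yield $\|\dot N\|_F\lesssim p^{-3/2}$. Using $S=\tilde VV^TS+pQ$ and (12),
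$$\dot T=\tilde V(V^T\dot T)+Q\beta^T(V^T\dot\theta S)+QJ\tilde V(p^2V^TS)+p^3QJQ.$$
The left factors $\tilde V$, $Q\beta^T$ and $QJ\tilde V$ are $V$-flat. Since $\|J\|\lesssim\varepsilon$, the rows of $p^3\hat ZQJQ$ have norm $O(p^2\varepsilon\sqrt{p/n})$. So Lemma 4 applies to $\hat Z\dot T/(\|\dot T\|+\|\dot\theta\|+p^2)$. It bounds both terms of $F^T\dot\Lambda=(\dot NF)^T\hat Z+(\hat ZF)^T\dot N$. ∎

We measure progress by the Schur complement
$$K=I-\theta_{11}-\theta_{12}(I-\theta_{22})^{-1}\theta_{21}.$$
With $V_R=V+(I-\theta_{22})^{-1}\theta_{21}$ and $V_L^T=V^T+\theta_{12}(I-\theta_{22})^{-1}$, we have
$$RV_R=VK,\qquad V_L^TR=KV^T,\qquad\dot K=V_L^T\dot RV_R. \tag{15}$$

### A.4 The learning phase

When $p\to0$, write $\tilde O(x)$ for a quantity of norm at most $x\exp(C\sqrt{\log(1/p)})$. We need a version of the classical smoothing estimate for parabolic equations.

**Lemma 6.** *Let $p\to0$. On an interval of length $O(p^{-2})$ starting at $\tau$, let $G(t)$ be symmetric, with $0\preceq G\preceq I$, $\pm\dot G\preceq hG$ and $\int h\lesssim\log(1/p)$. Let $\lambda\asymp1$ be constant, and let $y$ be a row vector.*

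1. *If $\dot y=-\lambda yG+f$, then $\int\|yG\|=\tilde O(\|y(\tau)\|+\int\|f\|)$.*
2. *If $\dot y=-\lambda yG+fG$ and $y(\tau)=0$, then $y=\tilde O(\sup\|f\|)$.*

**Proof.** For part 1, Duhamel's formula reduces us to $f=0$ and $\|y(\tau)\|=1$. Then $\|y\|\le1$ and $\int yGy^T\lesssim1$. Split the interval into $O(\log(1/p))$ pieces with $\int h\le1$. On a piece starting at $t_0$, the function $e=(t-t_0)\,yGy^T$ satisfies
$$\dot e\le yGy^T+he-2\lambda(t-t_0)\|yG\|^2.$$
Gronwall's inequality gives $\int(t-t_0)\|yG\|^2\lesssim1$. Cauchy–Schwarz on $t\ge t_0+1$ then gives $\int\|yG\|\lesssim\sqrt{\log(1/p)}$ on the piece.

For part 2, let $\dot y_*=\lambda y_*G$ with a unit terminal value. Then $\frac d{dt}(yy_*^T)=fGy_*^T$. Apply part 1 to $y_*$ in reversed time. ∎

**Proposition 7.** *There is a time $t_1\le t_*$ with $t_1\lesssim p^{-2}$ such that either $t_1=t_*$ or $\|K(t_1)\|_F\le p/4$. On $[0,t_1]$,*
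$$\sup_{|z|\le\bar p}p\|(I-z\theta)^{-1}\|\le1+o(1),\quad|\theta_{12}^T|_q\lesssim\varepsilon,\quad\int\|\dot\theta\|\lesssim1,\quad\int\|\dot\theta_{12}\|\lesssim\varepsilon^{1/3}. \tag{16}$$

**Proof.** Every step below is stopped if $t_*$ is reached.

Suppose first that $p$ has a positive limit. Replacing $\Lambda$ by $Z^TZ$ changes the vector field by $O(\varepsilon)$. The new field is Lipschitz where $\|S\|\le2$, and its solution is given by (2). That solution reaches $\|K\|_F\le p/8$ in bounded time. Gronwall's inequality, applied to $\theta$ and to (11), gives all the claims.

From now on $p\to0$. Put $\nu=p+\sqrt\varepsilon$ and $\delta=\nu^{3/4}$. By (3), $\tilde O(\nu)=o(\delta)$ and $\tilde O(\delta)=o(1)$.

While $\|R^{-1}\|\le2$, we have $S=O(p)$ and $\dot R=-p^2(R^{-T}Z^TZ+O(\nu))$. Hence
$$R=(I-2p^2tZ^TZ)^{1/2}+O(\nu)\qquad\text{for }t\le\tau_0:=1/(4p^2).$$
Together with (11), this gives (16) on $[0,\tau_0]$. We continue in stages $[\tau_l,\tau_{l+1}]$, for $l=0,\dots,r-1$.

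**Step 1: coordinates for a stage.** Stage $l$ has a fixed $d\times l$ matrix $D$ with orthonormal columns and $\|RD\|\lesssim p^{10}$. This bound persists by monotonicity. For $l=0$, the matrix $D$ is empty. Put
$$R^\circ=R(I-DD^T),\qquad\Psi=I-(\bar p/p)SRDD^T,\qquad S^\circ=\Psi^{-1}S,\qquad\Lambda^\circ=\Psi^T\Lambda\Psi.$$
Both $\Psi-I$ and $\dot\Psi$ are $O(p^9)$. We have the exact identities
$$S^\circ=p(pI+\bar pR^\circ)^{-1},\qquad\dot R^\circ=-S^{\circ T}\Lambda^\circ S^\circ R^\circ.$$

Extend $D$ to an orthonormal basis, and label the two blocks $\mathsf d$ and $\mathsf u$. In this basis,
$$R^\circ=\begin{pmatrix}0&-b\tilde R\\0&\tilde R\end{pmatrix},\qquad S^\circ=\begin{pmatrix}I&b(I-\tilde S)\\0&\tilde S\end{pmatrix},\qquad\tilde S=p(pI+\bar p\tilde R)^{-1},$$
which defines $b$ as long as $\tilde R$ is invertible. Set
$$w=\Lambda^\circ_{\mathsf{du}}-\Lambda^\circ_{\mathsf{dd}}b,\qquad\tilde\Lambda=\begin{pmatrix}-b\\I\end{pmatrix}^{T}\Lambda^\circ\begin{pmatrix}-b\\I\end{pmatrix}.$$
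Block multiplication gives
$$\dot{\tilde R}=-M\tilde R,\qquad\dot b=w\tilde S+bM,\qquad M=\tilde S^T\tilde\Lambda\tilde S+b^Tw\tilde S. \tag{17}$$

Let $\tilde R=WP$ be the polar decomposition, with $W$ orthogonal, and let $\rho_i\in(0,1]$ be the eigenvalues of $P$. Define
$$G=p(pI+\bar pP)^{-1},\quad s=\|G\|,\quad\Delta=I-W^T,\quad\lambda(t)=\frac1{2p^2t},\quad\hat\Lambda=\lambda(t)(I-P^2),$$
and $\Lambda_l=\operatorname{diag}(\lambda(\tau_1),\dots,\lambda(\tau_l))$. Note that $pI\preceq G\preceq I$. The stage ends at the first time $\tau_{l+1}$ with $\min_i\rho_i\le p^{10}$.

We claim that throughout the stage
$$\|b\|+\|\Delta\|+\big\|Z^TZ-\operatorname{diag}(\Lambda_l,\hat\Lambda)\big\|=\tilde O(\nu). \tag{18}$$
This holds at $\tau_0$. Assume it at $\tau_l$. We work provisionally on the interval where the left side is at most $\delta$ and $\int_{\tau_l}^t\|wG\|\le1$. Steps 2–4 improve both bounds, so by continuity they hold for the whole stage.

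**Step 2: singular values.** The matrix $Z^TZ$ has $r$ eigenvalues in $[\kappa^{-2},1]$, and the rest are zero. Since $l<r$, Weyl's inequality gives $\lambda(t)\asymp1$, and so $t\lesssim p^{-2}$. It also shows that exactly $r-l$ eigenvalues of $\hat\Lambda$ are of order one. For the others, $\rho_i=1-o(1)$.

From $\tilde SW=(I-G\Delta)^{-1}G=G(I-\Delta G)^{-1}$ we obtain
$$\tilde S=G(I+O(\delta)),\qquad M':=W^TMW=G(\hat\Lambda+O(\delta))G+O(\delta\|wG\|). \tag{19}$$
Write $\dot W=W\omega$, so that $\omega$ is skew and $\omega P+\dot P=-M'P$. In an eigenbasis of $P$,
$$\omega_{ij}=\frac{\rho_iM'_{ji}-\rho_jM'_{ij}}{\rho_i+\rho_j},\qquad\dot P_{ij}=-\frac{\rho_i\rho_j(M'_{ij}+M'_{ji})}{\rho_i+\rho_j}. \tag{20}$$

The linear maps $M'\mapsto\omega$ and $M'\mapsto P^{-1/2}\dot PP^{-1/2}$ are bounded in spectral norm. Indeed, at most $r$ rows and columns have $\rho_i<1/2$, and there the entrywise multipliers are at most one. On the remaining block, use $(\rho_i+\rho_j)^{-1}=\int_0^\infty e^{-u\rho_i}e^{-u\rho_j}du$. It follows that $\pm\dot G\preceq C\|M\|G$.

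Let $s_i=p/(p+\bar p\rho_i)$. By (20), $\frac d{dt}\log\rho_i=-M'_{ii}$ almost everywhere, in a suitable eigenbasis. By (19), each of the $r-l$ smallest eigenvalues therefore has the form $\rho_i=e^{O(\delta)}\hat\rho_i$, where
$$-d\log\hat\rho_i\asymp s_i^2\,dt,\qquad s_i\asymp\frac p{p+\hat\rho_i},\qquad \tfrac12p^{10}\le\hat\rho_i\le2.$$
Changing variables from $t$ to $\hat\rho_i$ gives
$$\int s^2\lesssim\log\frac1p,\qquad\int ps\lesssim1,\qquad\int_{s\le1/2}s^3\lesssim1,\qquad\int_{s>1/2}\|G(I-G)\|\lesssim\sqrt{\log\frac1p}. \tag{21}$$
For the last bound, the set $\{s>1/2\}$ has length $O(\log(1/p))$, and $\int_{s_i\ge x}s_i(1-s_i)\lesssim1/x$. Take $x=(\log(1/p))^{-1/2}$.

In particular, $\int\|M\|\lesssim\log(1/p)$, so Lemma 6 applies to $G$.

**Step 3: path length.** Since $I-T=SR/p$, we have $TD=D+O(p^9)$. By (6),
$$D=(I-pH)^{-1}F_1F_2^TD+O(p^9),$$
and the first term is $V$-flat. By (17), $\tilde S\tilde R=(p/\bar p)(I-\tilde S)$ and $\dot{\tilde S}=\tilde SM(I-\tilde S)$, we also have
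$$\|\dot T\|\lesssim\|wG\|+s^2,\qquad\|\dot\theta\|\lesssim\|wG\|+ps. \tag{22}$$
Thus (13) gives $\|D^T\dot\Lambda^\circ\|\lesssim\nu(\|wG\|+s^2)$. Differentiating the definition of $w$ yields
$$\dot w=-\Lambda_lwG+O(\delta\|wG\|+\delta s^2).$$
As $w(\tau_l)=O(\delta)$, Lemma 6(1), applied to each row, gives
$$\int\|wG\|=\tilde O(\delta),\qquad\text{and hence}\qquad\int\|\dot b\|=\tilde O(\delta). \tag{23}$$

**Step 4: proof of (18).** In the third term of (18), only the $\mathsf{uu}$ block changes. We have $\tilde\Lambda=(Z^TZ)_{\mathsf{uu}}+O(\nu)$ and $\tilde S\tilde R=p(I+O(s))$. So (17) gives
$$\frac d{dt}P^2=-2p^2(Z^TZ)_{\mathsf{uu}}+O(p^2\nu+p^2s+\delta\|wG\|).$$
By (21) and (23), the error integrates to $\tilde O(\nu)$. This controls the third term, and shows that $\tilde\Lambda=\hat\Lambda+\tilde O(\nu)$.

For the second term, use $\Delta+\Delta^T=O(\delta^2)$ to expand (19) one order further:
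$$M'=G\hat\Lambda G+G[\hat\Lambda G,\Delta]G+\tilde O(\nu s^2)+O(\delta\|wG\|),$$
where the brackets denote a commutator. The first summand is diagonal and contributes nothing to $\omega$ in (20). The second has norm $O(s^3\|\Delta\|)$. It is unchanged if $\hat\Lambda G$ is replaced by $\hat\Lambda G-\lambda(t)I$. Since $PG=O(p)$, its norm is therefore also $O((\|G(I-G)\|+p^2)\|\Delta\|)$.

Use the former bound when $s\le1/2$ and the latter when $s>1/2$. Since $\|\dot\Delta\|=\|\omega\|$, Gronwall's inequality with (21) and (23) gives $\Delta=\tilde O(\nu)$.

For the first term, (17) now reads
$$\dot b=-\Lambda_lbG+b\hat\Lambda G^2+f_1G+f_2,\qquad\sup\|f_1\|+\int\|f_2\|=\tilde O(\nu).$$
Let $\dot b'=-\Lambda_lb'G+f_1G$ with $b'(\tau_l)=0$. Lemma 6(2) gives $b'=\tilde O(\nu)$. Row $j$ of $b-b'$ evolves under the matrix $-\lambda(\tau_j)G+\hat\Lambda G^2$. This matrix is negative semidefinite, because $\hat\Lambda$ commutes with $G$ and $\hat\Lambda\preceq\lambda(t)I\preceq\lambda(\tau_j)I$. The forcing term $f_2+b'\hat\Lambda G^2$ has integrated norm $\tilde O(\nu)$. Hence $b=\tilde O(\nu)$.

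**Step 5: passing to the next stage.** At time $\tau_{l+1}$, append to $D$ a unit eigenvector $x$ of $P$ with eigenvalue at most $p^{10}$. Then $Rx=O(p^{10})$.

Let $P'$ and $W'$ be the compressions of $P$ and $W$ to $x^\perp$. The new $\tilde R$ is $W'P'$, which is invertible. Each remaining row of the new $R^\circ$ has the form $(0,\tilde O(\nu)P')$, so the new $b$ is $\tilde O(\nu)$. The new $P^2$ is $P'^2+\tilde O(\nu)$. Applying (20) along the path $((1-u)I+uW')P'$, $0\le u\le1$, shows that the new polar factor is $I+\tilde O(\nu)$. Thus (18) holds at the start of the next stage.

By (18), $Z^TZD=D\Lambda_l+o(1)$, and so $\Pi D=o(1)$. At $t_1=\tau_r$, the square matrix $V^TD$ is therefore nearly orthogonal. By (15), $KV^TD=V_L^TRD$, and so $K(t_1)=O(p^{10})$.

**Step 6: proof of (16).** It suffices to treat one stage.

*The resolvent.* The matrix $R^\circ$ is conjugate to $\operatorname{diag}(0,WP)$ by a matrix $I+O(\delta)$, and
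$$(1-z)I+zWP=W\big((1-z)I+zP-(1-z)\Delta\big).$$
For $|z|\le\bar p$ and $\rho\in[0,1]$, we have $|1-z+z\rho|\ge\max(p,\rho)$, and hence also $|1-z+z\rho|\ge|1-z|/2$. A Neumann series gives the first bound, since $R-R^\circ=O(p^{10})$.

*The lengths.* The third bound follows from (21)–(23). If $p\ge\sqrt\varepsilon$, the fourth follows from (11), which gives $\|\dot\theta_{12}\|\lesssim p\varepsilon/\alpha$.

If $p<\sqrt\varepsilon$, use $S=D(I,\ b)+O(s)$ and $\|D^T\Lambda SR\|\lesssim\|wG\|+p^9$. With (14), these give
$$\|\dot\theta\Pi\|\lesssim\|wG\|+p^9+ps\,\varepsilon/\alpha.$$
Here $\delta\lesssim\varepsilon^{3/8}$, so the integral is $o(\varepsilon^{1/3})$ by (3), (21) and (23).

*The $\ell_q$ bound.* Write $S_{11}=S_*+O(s)$, where $S_*=V^TD(I,\ b)V$. This matrix has rank $l$, and its nonzero singular values are $1+o(1)$. The orthogonal projector $E$ onto its row space thus satisfies $\|\dot E\|\lesssim\|\dot b\|$.

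Put $m_1=|(E\theta_{12})^T|_q$ and $m_2=|((I-E)\theta_{12})^T|_q$. By (11),
$$\dot m_1\le-cp(m_1-C\varepsilon)+h(m_1+m_2+\varepsilon),\qquad\dot m_2\le h(m_1+m_2+\varepsilon),$$
where $h\lesssim ps+\|\dot b\|$ has bounded integral. Gronwall's inequality for $\max(m_1,C\varepsilon)+m_2$ gives $m_1+m_2\lesssim\varepsilon$. ∎

### A.5 The final phase

Put $\mathcal L=\|K\|_F+\|\theta_{12}\|_F$. By (15), $\mathcal L=0$ implies $Z\theta=Z$, and hence $X(\theta)=Z$.

**Lemma 8.** *Let $\theta$ be admissible with $\|K\|_F\le p/4$. Then the resolvent bound in (A1) holds with $3/2$ in place of $2$, and $\Sigma_*:=S_{11}^T\Sigma^2S_{11}\succeq cI$. The vector field (1) satisfies*
$$\dot K=-(\Sigma_*+o(1))K,\qquad\dot\theta_{12}=-p\Sigma_*\theta_{12}+o(p\|\theta_{12}\|+\|K\|),\qquad\|\dot\theta\|\lesssim\mathcal L/p. \tag{24}$$
*In particular, $\|K\|_F$ is non-increasing and $\dot{\mathcal L}\le-cp\mathcal L$.*

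**Proof.** For $|z|\le\bar p$, the Schur complement of $I-z\theta$ is
$$I-z\theta_{11}-z^2\theta_{12}(I-z\theta_{22})^{-1}\theta_{21}=zK+(1-z)(I+o(1)).$$
Since $|1-z|\ge p$, block inversion gives the resolvent bound. Taking $z=\bar p$ gives $\|S_{11}^{-1}\|\le5/4+o(1)$, and so $\Sigma_*\succeq cI$. By (15), $\dot K=-V_L^TS^T\Lambda SVK$, which is the first equation.

Let $\Xi=V^T(I-T)$. Then $\Xi\Pi=-S_{11}\theta_{12}Q$ and $\Xi V_R=S_{11}K/p$, so $\|\Xi\|\lesssim\|K\|/p+\|\theta_{12}\|$. By (9), $N=\tilde\Gamma[U\Sigma\Xi]$. Lemma 4 therefore gives
$$\dot\theta_{12}=pS_{11}^T(\hat Z\tilde V)^T\big(U\Sigma\Xi+N(I-T)\big)\Pi=pS_{11}^T\Sigma^2\Xi\Pi+O(p\sqrt\varepsilon\,\|\Xi\|).$$
This is the second equation. Finally, $\|N\|_F\lesssim\|\Xi\|/p$, so $\|\dot\theta\|\lesssim p(\|\Xi\|+\|N\|)\lesssim\|\Xi\|\lesssim\mathcal L/p$. ∎

### A.6 Proof of Theorem 1

**The flow converges.** Let $t_2=t_1+p^{-1}\log^2n$. On $[t_1,\min(t_2,t_*)]$, Lemma 8 and (11) preserve the bound $|\theta_{12}^T|_q\lesssim\varepsilon$. With Proposition 7, this shows that up to time $\min(t_2,t_*)$,
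$$\int\|\dot\theta\|\lesssim\log^2n,\qquad\int\|\dot\theta_{12}\|\lesssim\varepsilon^{1/3},\qquad|\beta^T|_q\lesssim\varepsilon,\qquad\int\|\dot\beta\|\lesssim1.$$
Integrating (12) gives
$$|\theta_{21}|_q\lesssim\varepsilon\log^2n,\qquad\|\theta_{22}\|\lesssim\varepsilon^{4/3}+\frac{\varepsilon^2}\alpha\log^2n,\qquad\|\theta_{22}\|_{(q)}\lesssim\varepsilon+\alpha^2\log^2n.$$
For the last bound, use $|\beta^T\dot\theta_{12}x|_q\le|\beta^T|_q\|\dot\theta_{12}\|\,|x|_q$. For the transpose, first integrate by parts: $\int\dot\theta_{12}^T\beta=\theta_{12}^T\beta-\int\theta_{12}^T\dot\beta$.

By (3), every quantity in (A2) and (A3) is a vanishing fraction of its threshold. Condition (A1) also holds strictly. Hence $t_*>t_2$.

After $t_2$, Lemma 8 bounds the remaining path length by $Cp^{-2}e^{-c\log^2n}$. This is smaller than any fixed power of $1/n$, so (A2) and (A3) remain strict. Lemma 8 also maintains (A1). Thus $t_*=\infty$, and the flow converges to a strictly admissible $\theta^*$ with $\mathcal L(\theta^*)=0$.

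**The algorithm follows the flow.** This is a standard two-time-scale argument. Fix the instance, $X_0$ and $B$, and let constants depend on them.

Let $\mathcal A_\theta(e)=\mathcal P_{\Omega^c}(e\theta)$. By Lemma 3 and compactness, there is an $m$ such that $\|\mathcal A_\theta^m\|\le1/2$ on a neighborhood of the closed trajectory. The norms $\|e\|_\theta=\sum_{j<m}\|\mathcal A_\theta^je\|_F$ are Lipschitz in $\theta$, and $\mathcal A_\theta$ contracts them by a uniform factor less than one.

Put $e_k=\|X_k-X(\theta_k)\|_{\theta_k}$. While the weights stay in this neighborhood and $e_k$ is bounded, either loss gives, for small $\eta$,
$$\theta_{k+1}=\theta_k+\eta B\,\Phi(\theta_k)+O\big(\eta e_k+\eta^2\|\Phi(\theta_k)\|\big),\qquad e_{k+1}\le\gamma e_k+C\eta\|\Phi(\theta_k)\|, \tag{25}$$
with $\gamma<1$. Since $\theta_1=O(\eta)$, we have $e_1=O(\eta)$, and this bound persists. So (25) is an Euler scheme with local error $O(\eta^2)$. On any fixed time interval it stays within $O(\eta)$ of the flow. It therefore comes as close to $\theta^*$ as we wish.

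Take a ball around $\theta^*$ on which Lemma 8 applies. There, (24) and (25) give
$$\mathcal L_{k+1}\le(1-c\eta)\mathcal L_k+C\eta e_k,\qquad e_{k+1}\le\gamma e_k+C\eta\mathcal L_k.$$
For small $\eta$, the quantity $\mathcal L_k+\sqrt\eta\,e_k$ contracts by a factor $1-c\eta/2$ in each round. Summing these inequalities bounds all motion of the weights after round $k$ by $C(\mathcal L_k+e_k)$.

Once close enough to $\theta^*$, the iterates thus stay in the ball and converge geometrically. Their limit $\theta_\infty$ is admissible and has $\mathcal L=0$. Since $X(\cdot)$ is smooth, $X_k\to X(\theta_\infty)=Z$ geometrically. Finally, (A2) and (A3) give
$$\|\theta_\infty-VV^T\|\le\varepsilon/\alpha+\varepsilon\alpha\le\sqrt\varepsilon.\qquad∎$$

### A.7 Proof of Proposition 2

Algorithm 1 satisfies
$$R_{k+1}=(I-\eta X_k^TX_k)^BR_k,\qquad X_{k+1}-X_k=-\mathcal P_{\Omega^c}(X_kR_{k+1}).$$
Suppose that $\|X_j-X_0\|_F\le\sigma/2$ for all $j\le k$. The singular values of each such $X_j$ lie in $[\sigma/2,\,2\|X_0\|]$, so $\|R_{j+1}\|\le a^{j+1}$. Therefore
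$$\|X_{k+1}-X_0\|_F\le2\|X_0\|_F\sum_{j\ge1}a^j\le4a\|X_0\|_F\le\sigma/2.$$
By induction these bounds hold for all $k$, and $R_k\to0$. ∎
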